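# Certifying coordinate selection with Laplace prior by Cauchy interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Hellinger error bound of Flock, Dong, Uribe and Zahm for coordinate selection in Bayesian inverse problems with a product-form Laplace prior. Earlier proofs establish a Poincaré inequality in one dimension and then tensorize it. We give a direct proof that treats all coordinates at once, by differentiating the square root of the likelihood along a random path of prior samples. The path is the image of a straight line between two Cauchy vectors. Its speed is controlled by two elementary integrals and the inequality $\sin\theta\le\theta$. The argument needs no integration by parts, no induction on the dimension and no previously established functional inequality, and it yields the optimal constant.

**Keywords:** Bayesian inverse problems, dimension reduction, Laplace prior, Hellinger distance, Cauchy distribution.

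## 1 Introduction

In a Bayesian inverse problem, the knowledge about a parameter $x\in\mathbb R^d$ after observing data is described by a posterior density

$$\pi(x)\propto\mathcal L(x)\pi_0(x),\tag{1}$$

with likelihood $\mathcal L$ and prior $\pi_0$. When $x$ is expected to be sparse, a common model is the Laplace prior

$$\pi_0(x)=\prod_{i=1}^d\frac{\delta_i}{2}\exp(-\delta_i|x_i|),\qquad\delta_i>0.\tag{2}$$

Sampling (1) is expensive for large $d$. Building on certified dimension reduction [1], Flock, Dong, Uribe and Zahm [2] proposed to update only a few coordinates and to draw the others from the prior. Their main result [2, Proposition 2] bounds the squared Hellinger error of this approximation by $4\sum h_i$, where $h_i$ is a gradient-based diagnostic and the sum runs over the discarded coordinates.

The proof in [2] has three stages. The error is bounded by a conditional variance of $\sqrt{\mathcal L}$. A one-dimensional Poincaré inequality is derived by integration by parts on each half-line. This inequality is then extended to product measures by induction. The last two stages are classical [3, 4]. The shortest version of this route that we know combines them with a theorem of Cui and Tong [5, Proposition 2.3 and Theorem 2.4]; see also [6]. It gives the constant $1$ in place of $4$, as does the proof in [2] if one keeps the factor $1/4$ that arises from differentiating the square root. The general theorems in [5, 6] assume the multivariate functional inequality, which is where the difficulty lies.

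We keep the first stage, which takes one line, and replace the other two by a differentiation along a path. The idea comes from the Gaussian argument of Maurey and Pisier [7], who rotate a Gaussian vector into an independent copy. Bobkov and Volzone [8] extended this rotation to other measures, including multivariate Cauchy measures, which are not of product form. An analogue on the discrete cube is given in [9].

Rotations do not preserve (2). We use instead that convex combinations preserve the product Cauchy distribution, and that the velocity along such a segment is centered and has finite variance *conditionally on the position*. Finite conditional variances of stable variables are a known phenomenon [10], and we claim no novelty for that computation or for the Hellinger bound itself. We are not aware of an earlier proof by this interpolation.

The contributions of this paper are the following.

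- We give a self-contained proof of the bound in [2], with the optimal constant $1$. The sum over coordinates appears simply as the variance of a sum of independent variables.
- We show that the same calculation covers the exponential prior and gives a total variation bound involving only a first moment of the gradient.

Section 2 states the result, section 3 constructs the path, and section 4 concludes. The proofs are collected in appendix A.

## 2 Certified coordinate selection

In this section we recall the approximation from [2] and state its error bound. Since $\pi$ denotes the posterior, we write $\varpi=3.14159\ldots$ for the circle constant.

### 2.1 Posterior density approximation

Let $\mathcal L:\mathbb R^d\to(0,\infty)$ be differentiable and integrable with respect to $\pi_0$. Rescaling $\mathcal L$ changes neither the posterior, its approximation nor the diagnostic, so we assume $\int\mathcal L\pi_0\,\mathrm dx=1$.

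For $\mathcal I\subset\{1,\dots,d\}$ we write $x=(x_{\mathcal I},x_{\mathcal I^c})$. The approximate posterior density is

$$\widetilde\pi^\dagger(x)=\widetilde{\mathcal L}^\dagger(x_{\mathcal I})\pi_0(x),\qquad
\widetilde{\mathcal L}^\dagger(x_{\mathcal I})=\int\mathcal L(x_{\mathcal I},x_{\mathcal I^c})\pi_0(x_{\mathcal I^c})\,\mathrm dx_{\mathcal I^c}.\tag{3}$$

Its error is measured in the Hellinger distance,

$$H(\pi,\widetilde\pi)^2=\frac12\int\big(\sqrt\pi-\sqrt{\widetilde\pi}\big)^2\,\mathrm dx=1-\int\sqrt{\pi\widetilde\pi}\,\mathrm dx.$$

### 2.2 Certifying the approximation

The following statement contains [2, Proposition 2], which has an additional factor $4$ on the right-hand side.

**Proposition 1.** *Let $\pi$ and $\widetilde\pi^\dagger$ be given by (1)–(3). For every $\mathcal I\subset\{1,\dots,d\}$,*

$$H(\pi,\widetilde\pi^\dagger)^2\le\sum_{i\in\mathcal I^c}h_i,\qquad
h_i=\frac1{\delta_i^2}\int_{\mathbb R^d}(\partial_i\log\mathcal L(x))^2\pi(x)\,\mathrm dx.\tag{4}$$

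*Proof.* Given in section A.1. □

The next remarks are verified in section A.3.

**Remark 1.** The bound also holds for the exponential prior $\prod_i\delta_i\exp(-\delta_ix_i)$ on $(0,\infty)^d$. Moreover, $\mathcal L$ may be locally Lipschitz instead of differentiable. It may also vanish, in which case the integral defining $h_i$ is taken over $\{\mathcal L>0\}$.

**Remark 2.** If $\mathcal I^c$ is not empty, the constant $1$ in (4) cannot be lowered.

**Remark 3.** Let $\widetilde\pi^*$ be the best Hellinger approximation of $\pi$ of the form $\widetilde{\mathcal L}(x_{\mathcal I})\pi_0(x)$. It satisfies (4) as well, and $H(\pi,\widetilde\pi^\dagger)^2\le2H(\pi,\widetilde\pi^*)^2$, as in [2, Proposition 1]. Our proof of (4) does not use this.

## 3 Cauchy interpolation

In this section we construct a path that replaces the discarded coordinates of a prior sample by independent ones, while following the prior at all times.

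A standard Cauchy variable has density $c(z)=1/(\varpi(1+z^2))$ and characteristic function $e^{-|\xi|}$. It has no mean, so the conditional moments below are understood as moments of the conditional density.

**Lemma 2.** *Let $A,B$ be independent standard Cauchy variables, let $0<t<1$, and set $Z=(1-t)A+tB$ and $V=B-A$. Then $Z$ is standard Cauchy and, almost surely,*

$$\mathrm E[V\mid Z]=0,\qquad\mathrm E[V^2\mid Z]=\frac{1+Z^2}{t(1-t)}.\tag{5}$$

*Proof.* Given in section A.2. □

We pass from the Cauchy to the Laplace distribution by the usual quantile transform,

$$T(z)=-\operatorname{sgn}(z)\log\frac{2\theta(z)}{\varpi},\qquad\theta(z)=\operatorname{arccot}|z|.$$

If $Z$ is standard Cauchy, then $2\theta(Z)/\varpi$ is uniform on $(0,1)$ and independent of the sign of $Z$. Hence $T(Z)$ has density $\frac12e^{-|x|}$. The map $T$ is continuously differentiable with $T'(z)=1/((1+z^2)\theta(z))$. Since $\sin^2\theta(z)=1/(1+z^2)$, we have

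$$(1+z^2)\,T'(z)^2=\left(\frac{\sin\theta(z)}{\theta(z)}\right)^2\le1.\tag{6}$$

Thus $T$ cancels the factor $1+Z^2$ in (5).

Now let $A_1,B_1,\dots,A_d,B_d$ be independent standard Cauchy variables. For $0\le t\le1$ define

$$X_i(t)=\frac{T(Z_i(t))}{\delta_i},\qquad
Z_i(t)=\begin{cases}A_i,&i\in\mathcal I,\\(1-t)A_i+tB_i,&i\in\mathcal I^c.\end{cases}\tag{7}$$

By lemma 2, $X(t)\sim\pi_0$ for every $t$. The selected coordinates $X_{\mathcal I}$ do not move, and the three vectors $X_{\mathcal I}$, $X_{\mathcal I^c}(0)$ and $X_{\mathcal I^c}(1)$ are independent.

Differentiating $\sqrt{\mathcal L}$ along this path gives proposition 1. Differentiating $\mathcal L$ itself gives a second certificate.

**Corollary 3.** *In the setting of proposition 1,*

$$\int|\pi-\widetilde\pi^\dagger|\,\mathrm dx\le\varpi\int\Big(\sum_{i\in\mathcal I^c}\delta_i^{-2}(\partial_i\log\mathcal L)^2\Big)^{1/2}\pi\,\mathrm dx.$$

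*Proof.* Given in section A.4. □

This is a dimension-free $L^1$ inequality of the type proved by Bobkov and Houdré [11] by a different method.

## 4 Conclusions

We proved the certificate of [2] by applying the chain rule along the path (7). The one-dimensional Poincaré inequality and its tensorization are replaced by the explicit formulas (5) and (6), neither of which involves the likelihood. The simplification is relative to the complete earlier argument, including the proof of the multivariate Poincaré inequality on which it rests. Nothing is lost in the constant, and the same path also certifies the approximation in total variation.

## Appendix A Proofs

### A.1 Proposition 1

Let $f=\sqrt{\mathcal L}$, and write $\|Y\|=(\mathrm E[Y^2])^{1/2}$ for a random variable $Y$. We may assume that

$$s:=\sum_{i\in\mathcal I^c}h_i=4\sum_{i\in\mathcal I^c}\delta_i^{-2}\int(\partial_if)^2\pi_0\,\mathrm dx$$

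is finite. The first part below proves the bound stated in [2]. The second part lowers the constant to $1$.

#### A.1.1 The bound

With $V_i=B_i-A_i$, the chain rule gives

$$D_t:=\frac{\mathrm d}{\mathrm dt}f(X(t))=\sum_{i\in\mathcal I^c}\delta_i^{-1}\,\partial_if(X(t))\,T'(Z_i(t))\,V_i.$$

Fix $0<t<1$ and condition on the vector $Z(t)$. The coefficients of the $V_i$ are then constants, and the $V_i$ are independent with the moments (5). Their variances add, so (6) yields

$$\mathrm E[D_t^2\mid Z(t)]\le\frac1{t(1-t)}\sum_{i\in\mathcal I^c}\delta_i^{-2}\big(\partial_if(X(t))\big)^2.\tag{8}$$

Since $X(t)\sim\pi_0$, it follows that $\|D_t\|^2\le s/(4t(1-t))$.

In particular, $\int_0^1|D_t|\,\mathrm dt$ has finite expectation and is finite almost surely. An everywhere differentiable function with integrable derivative satisfies the fundamental theorem of calculus [12, Theorem 7.21]. By Minkowski's inequality, for $0\le a\le b\le1$,

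$$\|f(X(b))-f(X(a))\|\le\int_a^b\|D_t\|\,\mathrm dt\le\sqrt s\,\big(\arcsin\sqrt b-\arcsin\sqrt a\big).\tag{9}$$

Finally, $\mathrm E[f(X(1))^2\mid X(0)]=\widetilde{\mathcal L}^\dagger(X_{\mathcal I})$ and $\|f(X(t))\|=1$. Jensen's inequality therefore gives

$$\begin{aligned}
H(\pi,\widetilde\pi^\dagger)^2&=1-\mathrm E\Big[f(X(0))\sqrt{\widetilde{\mathcal L}^\dagger(X_{\mathcal I})}\Big]\\
&\le1-\mathrm E\big[f(X(0))f(X(1))\big]=\tfrac12\|f(X(1))-f(X(0))\|^2.
\end{aligned}\tag{10}$$

By (9), the right-hand side is at most $\varpi^2s/8\le4s$. This proves [2, Proposition 2].

#### A.1.2 The optimal constant

The factor $\varpi^2/8$ disappears if we compare the length of the curve with an arc instead of a chord. The subdivision below is in the spirit of the Gaussian rotation argument in [13]. Let

$$\bar f(x_{\mathcal I})=\int f(x)\pi_0(x_{\mathcal I^c})\,\mathrm dx_{\mathcal I^c},\qquad G_t=f(X(t))-\bar f(X_{\mathcal I}).$$

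All $G_t$ have the same norm $r$, and their increments are bounded by (9). Given $X_{\mathcal I}$, the variables $G_0$ and $G_1$ are independent and centered, so they are orthogonal in $L^2$. Hence (10) reads

$$H(\pi,\widetilde\pi^\dagger)^2\le r^2.\tag{11}$$

Suppose $r>0$, and put $t_k=\sin^2(k\varpi/(2n))$ for $k=0,\dots,n$. By the triangle inequality for angles, some consecutive pair $G_{t_{k-1}},G_{t_k}$ encloses an angle of at least $\varpi/(2n)$. For this pair, (9) gives

$$2r\sin\frac{\varpi}{4n}\le\|G_{t_k}-G_{t_{k-1}}\|\le\sqrt s\,\frac{\varpi}{2n}.$$

Multiplying by $n$ and letting $n\to\infty$ yields $r\le\sqrt s$. Together with (11), this proves (4). □

### A.2 Lemma 2

The characteristic function of $Z$ is $e^{-(1-t)|\xi|}e^{-t|\xi|}=e^{-|\xi|}$, so $Z$ is standard Cauchy. The substitution $(A,B)=(Z-tV,\,Z+(1-t)V)$ has Jacobian $1$. Given $Z=z$, the density of $V$ is therefore

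$$v\mapsto\frac{c(z-tv)\,c(z+(1-t)v)}{c(z)}.$$

Since $(1+a^2)c(a)/c(z)=1+z^2$ for every $a$, we obtain

$$\begin{aligned}
\mathrm E[1+(z-tV)^2\mid Z=z]&=(1+z^2)\int c(z+(1-t)v)\,\mathrm dv=\frac{1+z^2}{1-t},\\
\mathrm E[1+(z+(1-t)V)^2\mid Z=z]&=(1+z^2)\int c(z-tv)\,\mathrm dv=\frac{1+z^2}{t}.
\end{aligned}$$

In particular, $m_k=\mathrm E[V^k\mid Z=z]$ is finite for $k=1,2$. We expand the squares, subtract $1+z^2$, and divide by $t$ and $1-t$, respectively:

$$t\,m_2-2z\,m_1=\frac{1+z^2}{1-t},\qquad(1-t)\,m_2+2z\,m_1=\frac{1+z^2}{t}.$$

Adding these equations gives $m_2=(1+z^2)/(t(1-t))$. Either of them then gives $m_1=0$ for $z\ne0$. □

### A.3 Remarks 1–3

*Remark 1.* For the exponential prior, take $\theta(z)=\operatorname{arccot}z\in(0,\varpi)$ and $T(z)=-\log(\theta(z)/\varpi)$. This map sends the standard Cauchy distribution to the standard exponential distribution and satisfies (6). The proof is otherwise unchanged.

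If $\mathcal L$ is positive and locally Lipschitz, then $t\mapsto f(X(t))$ is Lipschitz on $[0,1]$. By Rademacher's theorem, $f$ is differentiable almost everywhere. Since $X(t)\sim\pi_0$, Fubini's theorem shows that almost surely the formula for $D_t$ holds for almost every $t$. This suffices for (9).

If $\mathcal L$ has zeros, apply the bound to $\mathcal L_\varepsilon=(1-\varepsilon)\mathcal L+\varepsilon$ with $0<\varepsilon<1$. Every zero of $\mathcal L$ is a minimum, so $\nabla\mathcal L$ vanishes there whenever it exists. The diagnostic of $\mathcal L_\varepsilon$ therefore satisfies

$$\delta_i^{-2}\int\frac{(1-\varepsilon)^2(\partial_i\mathcal L)^2}{(1-\varepsilon)\mathcal L+\varepsilon}\,\pi_0\,\mathrm dx\le h_i.$$

The corresponding densities are $(1-\varepsilon)\pi+\varepsilon\pi_0$ and $(1-\varepsilon)\widetilde\pi^\dagger+\varepsilon\pi_0$. Fatou's lemma gives (4) as $\varepsilon\to0$.

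*Remark 2.* Fix $j\in\mathcal I^c$ and $0<\lambda<1$, and let $\mathcal L(x)=(1-\lambda^2)\cosh(\lambda\delta_jx_j)$. Then $\int\mathcal L\pi_0\,\mathrm dx=1$, $\widetilde\pi^\dagger=\pi_0$ and $s=h_j\le\lambda^2<1$. Since $\cosh(\lambda u)\le e^{|u|}$,

$$H(\pi,\widetilde\pi^\dagger)^2\ge1-\sqrt{1-\lambda^2}\int e^{|u|/2}\,\tfrac12e^{-|u|}\,\mathrm du=1-2\sqrt{1-\lambda^2}.$$

The right-hand side tends to $1$ as $\lambda\to1$.

*Remark 3.* In the notation of section A.1.2, $\int\bar f^2\pi_0\,\mathrm dx=1-r^2$. For any probability density $\widetilde\pi=\widetilde{\mathcal L}(x_{\mathcal I})\pi_0$, the Cauchy–Schwarz inequality gives

$$1-H(\pi,\widetilde\pi)^2=\int\bar f\sqrt{\widetilde{\mathcal L}}\,\pi_0\,\mathrm dx\le\sqrt{1-r^2},$$

with equality for $\widetilde{\mathcal L}\propto\bar f^2$. Thus $\widetilde\pi^*\propto\bar f^2\pi_0$, and by (11),

$$H(\pi,\widetilde\pi^*)^2\le H(\pi,\widetilde\pi^\dagger)^2\le r^2\le2\big(1-\sqrt{1-r^2}\big)=2H(\pi,\widetilde\pi^*)^2.\qquad\square$$

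### A.4 Corollary 3

Let $M$ be the integral on the right-hand side of the claim, which we may assume finite. The derivation of (8) applies to any differentiable function, so we may take $f=\mathcal L$ there. The conditional Jensen inequality then gives $\mathrm E|D_t|\le M/\sqrt{t(1-t)}$. Since $\widetilde{\mathcal L}^\dagger(X_{\mathcal I})=\mathrm E[\mathcal L(X(1))\mid X(0)]$, we conclude that

$$\int|\pi-\widetilde\pi^\dagger|\,\mathrm dx\le\mathrm E\big|\mathcal L(X(1))-\mathcal L(X(0))\big|\le\int_0^1\frac{M\,\mathrm dt}{\sqrt{t(1-t)}}=\varpi M.\qquad\square$$
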